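# Learning a set of directions: a short proof of the moment characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen, Nie and Warmuth (2013) determined which pairs $(\mu,D)$ occur as the first two moments of a random set of $k$ orthogonal directions. Their offline and online algorithms both rest on this theorem. We prove it in under a page. The idea is to write $\mu=Da$ and to mix $D$ from projections that all shorten $a$ to the same length. A separate short argument computes a mixture of at most $2n$ sets with one eigendecomposition and $O(n^3)$ further operations.

## 1. Introduction

Let $1\le k\le n$. A *direction* is a unit vector in $\mathbb R^n$, and a *$k$-set* is a matrix $U=[u_1,\dots,u_k]$ whose columns are orthogonal directions. In the game introduced by Koolen, Nie and Warmuth (2013), henceforth KNW, a learner picks a $k$-set, is shown a direction $x$, and gains

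$$\sum_{i=1}^k (u_i^\top x+c)^2 \;=\; x^\top UU^\top x+2c\,x^\top U\mathbf 1+kc^2. \tag{1.1}$$

Here $c$ is a constant and $\mathbf 1\in\mathbb R^k$ is the all-ones vector. A randomized learner therefore only has to control the two *moments*

$$\mu=\mathbb E[U\mathbf 1]\qquad\text{and}\qquad D=\mathbb E[UU^\top].$$

The main theorem of KNW says that the attainable pairs are exactly those with $\operatorname{tr}(D)=k$ and $\mu\mu^\top/k\preceq D\preceq I$.

The difficulty is to match both moments with one distribution. We remove it by writing $\mu=Da$. Any expression of $D$ as a mixture of rank $k$ projections then decomposes the mean as well:

$$D=\sum_j p_jP_j\qquad\Longrightarrow\qquad \mu=\sum_j p_j\,P_ja .$$

(Projections are always orthogonal, and a mixture is a finite convex combination.) The vector $P_ja$ is the expected sum of a random orthonormal basis of $\operatorname{range}(P_j)$, provided that $\|P_ja\|^2\le k$. The hypothesis makes this inequality true on average over $j$. Since $\|Pa\|^2=a^\top Pa$ is *linear* in the projection $P$, we can make it true for every $j$ by keeping all the $P_j$ in one hyperplane through $D$. A two-dimensional perturbation argument shows that this is always possible.

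### Related work

The only earlier proof that we know is that of KNW. The problem is also the subject of Chapter 3 of Nie's thesis (2015). KNW extend the greedy decomposition of Warmuth and Kuzmin (2008). They first reduce to the case $\mu^\top D^\dagger\mu=k$, where $D^\dagger$ is the pseudo-inverse, and then maintain this nonlinear equation while removing one $k$-set at a time. This takes three steps:

- constructing a "tangent" set (their Lemma 4.1 and Theorem 4.2);
- following the pseudo-inverse through $k$ rank one updates, each of which may lower the rank (Lemmas 4.3 and 4.4);
- finding a weight that preserves feasibility and makes progress (Lemma 4.5 and Theorem 4.6).

Our proof of the characterization needs neither the initial reduction nor any of these steps. The vector $a=D^\dagger\mu$ does already occur in their definition of tangency, and their Lemma 4.3 shows that rank-preserving updates leave it unchanged. We fix it once and for all.

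Our only lemma concerns hyperplane sections, and it is essentially known. Its proof is the perturbation argument of Barvinok (1995) and Pataki (1998). Versions for matrices between $0$ and $I$ appear in work on fair PCA by Tantipongpipat et al. (2019) and Li and Xie (2022), and the case $k=1$ follows from the rank one decomposition of Sturm and Zhang (2003). Zhou et al. (2026) use extreme points and affine sections to find a different convex hull, associated with $3\times2$ frames. What we add is the direct reduction of the KNW theorem to this lemma. We prove the lemma in full. Beyond basic linear algebra we use only Minkowski's theorem: *a compact convex set in a finite-dimensional space is the convex hull of its extreme points* (Rockafellar, 1970, Corollary 18.5.1).

### Outline

Section 2 states the theorem and proves necessity. Section 3 recalls its use in online learning. Sufficiency is proved in Sections 4.1 and 4.2. Section 4.3, which the theorem does not depend on, bounds the size of the mixture and the time to find it. Section 5 concludes.

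## 2. The offline problem

For instances $x_1,\dots,x_T$, put $R=\sum_t x_tx_t^\top$ and $r=\sum_t x_t$. By (1.1), a random $k$-set with moments $(\mu,D)$ has expected total gain

$$\operatorname{tr}(DR)+2c\,\mu^\top r+Tkc^2 .$$

The best total gain of a fixed $k$-set is the maximum of this affine function over all attainable moments. The following theorem makes that maximization a semi-definite program.

**Theorem 2.1 (KNW).** *Let $\mu\in\mathbb R^n$ and let $D\in\mathbb R^{n\times n}$ be symmetric. There is a random $k$-set $U$ with $\mathbb E[U\mathbf 1]=\mu$ and $\mathbb E[UU^\top]=D$ if and only if*

$$\operatorname{tr}(D)=k\qquad\text{and}\qquad \mu\mu^\top/k\preceq D\preceq I. \tag{2.1}$$

**Proof of necessity.** Each $UU^\top$ is a rank $k$ projection, so $\operatorname{tr}(D)=k$ and $D\preceq I$. For every $z\in\mathbb R^n$, the Jensen and Cauchy–Schwarz inequalities give

$$(z^\top\mu)^2\;\le\;\mathbb E\big[(z^\top U\mathbf 1)^2\big]\;\le\; k\,\mathbb E\,\|U^\top z\|^2\;=\;k\,z^\top Dz. \qquad\blacksquare$$

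Sufficiency is proved in Section 4.

## 3. Online algorithm

We recall the algorithm of KNW and their analysis, which follows Zinkevich (2003), to show that Theorem 2.1 supplies all that the regret bound needs. Nothing in this section is new.

Give pairs $W=(\mu,D)$ the entrywise Euclidean inner product, and start from $W_1=(0,\frac kn I)$. In trial $t$ the learner plays a random $k$-set with moments $W_t$, which exists by Theorem 2.1. After seeing $x_t$ it forms $X_t=(2c\,x_t,\;x_tx_t^\top)$. It then takes $W_{t+1}$ to be the point of the closed convex set (2.1) nearest to $W_t+\eta X_t$. Its *regret* is the total gain of the best fixed $k$-set minus its own expected total gain.

**Theorem 3.1 (KNW).** *Let $\Delta=k+k(n-k)/n$ and $G=4c^2+1$. With $\eta=\sqrt{\Delta/(GT)}$, the regret over $T$ trials is at most $\sqrt{\Delta GT}$.*

**Proof.** Let $W^*$ be the moments of a fixed $k$-set. Then $\|W_1-W^*\|^2=\Delta$ and $\|X_t\|^2=G$. Passing to the nearest point of (2.1) does not increase the distance to $W^*$, so

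$$\|W_{t+1}-W^*\|^2\le\|W_t-W^*\|^2-2\eta\langle W^*-W_t,X_t\rangle+\eta^2G .$$

By (1.1), the inner product is the regret against $W^*$ in trial $t$. Summing over $t$ bounds the total by $\Delta/(2\eta)+\eta GT/2=\sqrt{\Delta GT}$. $\blacksquare$

## 4. The decomposition

We first choose the subspaces, and then a basis and a sign for each of them.

### 4.1. Choosing the subspaces

**Lemma 4.1.** *Let $0\preceq D\preceq I$ have integer trace $k$, and let $a\in\mathbb R^n$. Then $D$ is a mixture of rank $k$ projections $P$ that all satisfy $a^\top Pa=a^\top Da$.*

**Proof.** The matrix $D$ lies in the compact convex set

$$K=\{X=X^\top:\ 0\preceq X\preceq I,\ \ \operatorname{tr}(X)=k,\ \ a^\top Xa=a^\top Da\}.$$

By Minkowski's theorem it is enough to show that every extreme point of $K$ is a projection. Its rank is then its trace $k$.

Suppose that $X\in K$ has an eigenvalue in $(0,1)$. Since its trace is an integer, it has at least two, counted with multiplicity. Let $E$ be the plane spanned by two corresponding orthogonal eigenvectors. Choose an orthonormal basis $y,z$ of $E$ with $z\perp a$, and put

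$$H=yz^\top+zy^\top .$$

Then $H\ne0$, $\operatorname{tr}(H)=0$ and $a^\top Ha=0$. The matrices $X\pm\varepsilon H$ agree with $X$ on $E^\perp$, and for small $\varepsilon>0$ their eigenvalues on $E$ remain in $(0,1)$. Hence both lie in $K$, and $X$ is not extreme. $\blacksquare$

### 4.2. Choosing the bases and signs

**Proof of sufficiency in Theorem 2.1.** Assume (2.1), so that $0\preceq\mu\mu^\top\preceq kD$. Every null vector of $D$ is then orthogonal to $\mu$, and hence $\mu=Da$ for some $a$. Moreover $(a^\top Da)^2=(a^\top\mu)^2\le k\,a^\top Da$, so

$$a^\top Da=\theta^2k\qquad\text{for some }\theta\in[0,1].$$

Lemma 4.1 gives a mixture $D=\sum_jp_jP_j$ of rank $k$ projections with $a^\top P_ja=\theta^2k$. Write $P_j=V_jV_j^\top$ for a $k$-set $V_j$. The vectors $\theta\mathbf 1$ and $V_j^\top a$ in $\mathbb R^k$ both have squared length $\theta^2k$, so some orthogonal $k\times k$ matrix $Q_j$ maps the first to the second. The $k$-set $U_j=V_jQ_j$ then satisfies

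$$U_jU_j^\top=P_j\qquad\text{and}\qquad\theta\,U_j\mathbf 1=P_ja .$$

Let $U=\pm U_j$ with probability $p_j(1\pm\theta)/2$. Then

$$\mathbb E[UU^\top]=\sum_jp_jP_j=D,\qquad \mathbb E[U\mathbf 1]=\sum_jp_j\,\theta\,U_j\mathbf 1=\sum_jp_jP_ja=Da=\mu. \qquad\blacksquare$$

This completes the proof of Theorem 2.1. Singular $D$, zero mean and $k=n$ need no separate treatment.

A small example shows the role of the hyperplane. Take $n=2$, $k=1$ and $0<d<1$, and let

$$D=\operatorname{diag}(d,1-d),\qquad \mu=(\sqrt d,0)^\top,\qquad a=(1/\sqrt d,0)^\top .$$

The two coordinate projections decompose $D$, but the first maps $a$ to a vector of length greater than $1$, which is not the mean of any random direction. The lemma instead selects the projections onto the directions $(\sqrt d,\pm\sqrt{1-d})^\top$. The uniform distribution on these two directions has moments $(\mu,D)$.

### 4.3. Computing a small mixture

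KNW also give a mixture of at most $2(n+1)$ sets and a running time of $O(kn^3)$. We recover both guarantees by carrying out greedy removal, as they and Warmuth and Kuzmin (2008) do, but inside $K$, where the equality constraints are linear. We count exact arithmetic operations, comparisons and square roots.

**Theorem 4.2.** *Every pair $(\mu,D)$ satisfying (2.1) is attained by a distribution on at most $2n$ $k$-sets. Given an eigendecomposition of $D$, such a distribution can be computed in $O(n^3)$ operations.*

**Proof.** Section 4.2 turns each projection into two $k$-sets. For the size bound it therefore suffices to prove Lemma 4.1 with at most $n$ projections. We use induction on $n$, allowing every integer $0\le k\le n$. If $n=1$, then $D$ is itself a projection. Let $n\ge2$.

*Case 1: $D$ has a unit eigenvector $e$ with eigenvalue $\delta\in\{0,1\}$.* Apply the induction hypothesis to the restriction of $D$ to $e^\perp$ and the component of $a$ in $e^\perp$. Add $\delta ee^\top$ to each resulting projection. This uses at most $n-1$ projections.

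*Case 2: $0\prec D\prec I$, and hence $0<k<n$.* We first find one projection in $K$. Take an orthonormal eigenbasis $e_1,\dots,e_n$ of $D$ with eigenvalues $d_i$, ordered so that $w_i=(a^\top e_i)^2$ is nondecreasing. Put $\sigma_j=w_j+\dots+w_{j+k-1}$. The $d_i$ lie in $[0,1]$ and sum to $k$, so

$$\sigma_1\;\le\;\sum_i d_iw_i\;=\;a^\top Da\;\le\;\sigma_{n-k+1}.$$

Pick $1\le j\le n-k$ with $\sigma_j\le a^\top Da\le\sigma_{j+1}$. For a unit vector $v\in\operatorname{span}(e_j,e_{j+k})$, consider the rank $k$ projection

$$P=vv^\top+\sum_{j<i<j+k}e_ie_i^\top. \tag{4.1}$$

As $v$ turns from $e_j$ to $e_{j+k}$, the value $a^\top Pa$ moves continuously from $\sigma_j$ to $\sigma_{j+1}$. Fix $v$ so that $P\in K$.

Let $\tau$ be the largest number for which $D_\tau=D+\tau(D-P)$ satisfies $0\preceq D_\tau\preceq I$. It is positive because $0\prec D\prec I$, and finite because $D\ne P$. By linearity $D_\tau\in K$, and by maximality $D_\tau$ has an eigenvalue $0$ or $1$. Case 1 writes $D_\tau$ as a mixture of at most $n-1$ projections in $K$. Hence $D=(D_\tau+\tau P)/(1+\tau)$ is a mixture of at most $n$.

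*Running time.* The given eigendecomposition yields $a$ and $\theta$ in $O(n^2)$ operations. We store all vectors in the original coordinates. The recursion has at most $n$ levels, and we claim that each costs $O(n^2)$.

This bound covers computing and sorting the $w_i$ and finding $j$. Finding $v$ amounts to intersecting a circle with a line. In the basis $(e_i)$, the matrix $D_\tau$ is diagonal except for one $2\times2$ block. The number $\tau$ is the least positive root of $\det(D_\tau)\det(I-D_\tau)$, so it is found from $O(n)$ equations of degree at most two. A single rotation of the pair $e_j,e_{j+k}$ then gives the eigenbasis for the next level. This proves the claim.

Each projection comes with an orthonormal basis $V$ of its range. It consists of the eigenvectors with eigenvalue $1$ split off so far, together with the vectors in (4.1), or a basis of $\operatorname{range}(D)$ in the base case. The matrix $Q$ of Section 4.2 can be taken to be the identity or a reflection in a hyperplane, so forming $VQ$ costs $O(nk)$ per projection. The total is $O(n^3)$. $\blacksquare$

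## 5. Conclusion

After the substitution $\mu=Da$, decomposing a parameter into sets of directions is the decomposition problem of online PCA with one extra linear equation. That equation is harmless because fractional eigenvalues never occur alone, and the traceless symmetric matrices on a plane form a two-dimensional space.

There is no room for a second equation. For $n=2$ and $k=1$, two linear equations can isolate the matrix $I/2$, which is not a projection. Extending the method to the higher order gains that KNW ask about may therefore require a further idea.

## References

A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13:189–202, 1995.

W. M. Koolen, J. Nie, and M. K. Warmuth. Learning a set of directions. In *Proceedings of the 26th Annual Conference on Learning Theory*, PMLR 30:851–866, 2013.

Y. Li and W. Xie. On the exactness of Dantzig-Wolfe relaxation for rank constrained optimization problems. arXiv:2210.16191, 2022.

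J. Nie. *Optimal Online Learning with Matrix Parameters*. PhD thesis, University of California, Santa Cruz, 2015.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

J. F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28(2):246–267, 2003.

U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1902.11281.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 9:2287–2320, 2008.

Z. Zhou, H. Chen, and Y. Xia. The quadratic convex hull of real $3\times2$ Stiefel matrices. arXiv:2611.40901, 2026.

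M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, pages 928–936, 2003.
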